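# Sharp Comparison of Critically Regularized Saddle-Point Dynamics with the Tikhonov Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xiao proved that a second-order primal–dual system with critical Tikhonov coefficient $c/t^2$, and an inexact discretization of it, converge strongly to the minimum-norm saddle point. We ask whether these methods approach that point as fast as the Tikhonov path of the same problem. Let the errors of the path and of the trajectory have polynomial orders $p$ and $m$, both below an explicit threshold set by the parameters. For quadratic problems, $m=p$. For finite-dimensional problems with bilinear coupling, the possible pairs in $(0,2]^2$ are exactly those with $\frac56p\le m\le\frac32p$. For nonlinear coupling, they are exactly those with $\frac34p\le m\le\frac32p$, and the same holds for the inexact algorithm. The estimates need no error bound and no regularity of the path. All extremal examples have Lipschitz gradients and at most four variables.

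**Keywords.** Convex–concave saddle-point problems, minimum-norm saddle point, Tikhonov path, sharp rates of strong convergence, inexact primal–dual algorithm

## 1 Introduction

On a product $\mathcal H=\mathcal X\times\mathcal Y$ of real Hilbert spaces, consider
$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=f(x)+\Psi(x,y)-g(y).\tag{1}
$$
Write $z=(x,y)$ and $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$. The hypotheses of Li and Xiao [1] remain in force throughout.

**Assumption 1.1.** The functions $f,g,\Psi$ are $C^1$, the functions $f,g$ are convex, and $\mathcal L$ is convex–concave. The map $F$ is locally Lipschitz, and $\mathcal S=F^{-1}(0)\neq\emptyset$.

Then $F$ is monotone, and $\mathcal S$ has a unique element $z^*$ of least norm. The system studied in [1] is
$$
\ddot z+\frac\alpha t\dot z+F(z)+\theta t\frac{d}{dt}F(z)+\frac c{t^2}z=0,
\qquad \alpha>3,\quad \frac1{\alpha-1}<\theta<\frac12,\quad c>0.\tag{2}
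$$
By [1, Proposition 2.1, Theorem 2.2 and Corollary 1], it has a unique global solution for all initial data, and
$$
z(t)\to z^*,\qquad t^2F(z(t))\to-\gamma z^*,\qquad \gamma:=\frac c{1-2\theta}.\tag{3}
$$
Thus $z(t)$ satisfies, up to $o(t^{-2})$, the equation of the *Tikhonov path*
$$
F(\zeta(t))+\frac{\gamma}{t^2}\zeta(t)=0 .
$$
This path is continuous and bounded, and it converges strongly to $z^*$ [2, Chapter 23]. Our question is whether $z(t)$ and $\zeta(t)$ approach $z^*$ at the same speed.

### 1.1 Motivation and related works

For linear least-squares problems, spectral theory answers such questions. Below saturation, the rates of Tikhonov regularization and of the usual flows are governed by the same spectral tail of the solution [3, 4].

For nonlinear problems, the standard method is to track the path. Attouch and Cominetti [5] did so when the path has finite length or the regularization vanishes slowly. Attouch et al. [6] obtained tracking rates for inertial dynamics with slowly vanishing regularization. At the critical scale, the general bound $\|\dot\zeta(t)\|\le2\|z^*\|/t$ yields only a bounded tracking error. Moreover, the path can have infinite length even for smooth convex functions in the plane [7].

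Cominetti et al. [8] proved strong convergence of first-order monotone flows without these restrictions, and Boţ and Nguyen [9] added fast residual rates. Critical regularization has also been treated for extragradient methods [10], for saddle-point dynamics [1], and for inertial forward–backward iterations by Shehu [11]. The rates in these results concern residuals, values and velocities, rather than the distance to $z^*$.

The closest tool is the square-summability estimate for path increments in [11, Lemma 2.2]. Inserted into a tracking argument, it loses a square root of the path error. We determine the true loss and also prove a converse.

### 1.2 Main contributions

Put
$$
a=\frac1\theta-2,\quad r=\alpha+1-\frac1\theta,\quad d=ar-c,\quad b=\theta\gamma=r-\frac da,
$$
$$
\mu_*=\tfrac12\Bigl(a+r-\sqrt{(a-r)^2+4\max\{d,0\}}\Bigr).
$$
Then $a,b>0$, $r>2$ and $0<\mu_*\le\min\{a,r\}$. The *order* of a curve or sequence converging to $z^*$ is the supremum of the exponents $p\ge0$ for which its error is $O(t^{-p})$, respectively $O(k^{-p})$. In the following summary, $p$ and $m$ lie in $(0,2]$ and are smaller than $\mu_*$.

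**(a)** A path error $O(t^{-p})$ implies a trajectory error $O(t^{-3p/4})$. This improves to $O(t^{-5p/6})$ for bilinear coupling with closed range. Conversely, a trajectory error $O(t^{-m})$ implies a path error $O(t^{-2m/3})$. Nonpolynomial rates are covered as well.

**(b)** The exponents $3/4$ and $2/3$ also hold for the inexact algorithm of [1], with its original stopping rule.

**(c)** Every pair of orders allowed by these estimates occurs. For instance, a path with error $\Theta(t^{-2})$ can coexist with trajectories that all have error $\Theta(t^{-3/2})$. In finite dimension, this requires nonlinear coupling. In the other direction, all trajectories can have error $\Theta(t^{-2})$ while the path has order $4/3$.

If $z^*\ne0$, neither order can exceed $2$, by (3) and local Lipschitz continuity. Hence the classification covers all problems with $z^*\neq0$ whenever $\mu_*>2$. The two parameter sets in the experiments of [1] have $\mu_*=3$ and $\mu_*=5$.

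### 1.3 Organization

The continuous-time estimates are proved in Section 2 and the discrete ones in Section 3. Section 4 constructs the examples and completes the classification.

## 2 Comparison Analysis of the Dynamical System

We use the time $s=\log t$, and primes denote derivatives in $s$. With $q=t\dot z+\theta t^2F(z)+rz$, set
$$
u(s)=z(e^s)-z^*,\qquad w(s)=q(e^s)-\tfrac daz^*,\qquad v(s)=\zeta(e^s)-z^* .
$$
Let $U=(u,w)$ and $AU=(ru-w,\;aw-du)$. Define the monotone maps
$$
G_s(u)=\lambda_sF(z^*+u)+bz^*,\qquad \lambda_s=\theta e^{2s}.
$$
The first-order form of (2) in [1, Proposition 2.1] and the equation of the path become
$$
U'+AU+(G_s(u),0)=0,\qquad G_s(v(s))=-bv(s).\tag{4}
$$

A *rate function* is a nonincreasing $\omega:(0,\infty)\to(0,1]$ that tends to zero and for which $t^{p_0}\omega(t)$ is nondecreasing for some $p_0\in(0,2]$ with $p_0<\mu_*$. Writing $\omega_s=\omega(e^s)$, we have
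$$
\omega_\tau\le e^{p_0(s-\tau)}\omega_s\quad(\tau\le s),\qquad e^{-2s}\le e^{-p_0s}\le C\omega_s\quad(s\ge0).\tag{5}
$$
Fix $\mu\in(p_0,\mu_*)$. Constants denoted by $C$ or $O(\cdot)$ never depend on time or on the averaging width $\ell$ used below.

Our first lemma controls approximate solutions of the two equations in (4).

**Lemma 2.1.** *There are $\varpi>0$ and $\mu'>\mu$ such that $\langle AU,U\rangle\ge\mu'\|U\|^2$ for the Hilbert norm $\|U\|^2=\|u\|^2+\varpi\|w\|^2$. If $U$ solves (4) and a $C^1$ curve $\tilde U$ has defect $\varrho=\tilde U'+A\tilde U+(G_s(\tilde u),0)$, then*
$$
\|U(s)-\tilde U(s)\|\le e^{-\mu(s-s_0)}\|U(s_0)-\tilde U(s_0)\|+\int_{s_0}^se^{-\mu(s-\tau)}\|\varrho(\tau)\|\,d\tau.\tag{6}
$$
*Moreover, every $\tilde v\in\mathcal H$ satisfies*
$$
\|\tilde v-v(s)\|\le b^{-1}\|G_s(\tilde v)+b\tilde v\|.\tag{7}
$$

*Proof.* In the variables $(u,\sqrt\varpi w)$, the form $\langle AU,U\rangle$ has diagonal entries $r,a$ and off-diagonal entry $-(1+\varpi d)/(2\sqrt\varpi)$. If $d\ne0$, the weight $\varpi=1/|d|$ from [1] makes its least eigenvalue equal to $\mu_*$. If $d=0$, that eigenvalue tends to $\mu_*$ as $\varpi\to\infty$.

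For $W=U-\tilde U$, monotonicity gives $\frac12(\|W\|^2)'+\mu\|W\|^2\le\|\varrho\|\|W\|$, and (6) follows. Finally, (7) holds because $G_s+b\,\mathrm{Id}$ is $b$-strongly monotone and vanishes at $v(s)$. ∎

The main device is to apply monotonicity at two different times and then average. This doubling of the time variable, with an optimized averaging width, follows an idea of Kruzhkov [12] and Kuznetsov [13]. By (4),
$$
\begin{aligned}
0\le M_{s,\tau}(u)&:=\lambda_s\langle F(z^*+u)-F(z^*+v(\tau)),\,u-v(\tau)\rangle\\
&=\bigl\langle G_s(u)+b(e^{2(s-\tau)}-1)z^*+be^{2(s-\tau)}v(\tau),\;u-v(\tau)\bigr\rangle .
\end{aligned}\tag{8}
$$
For $0<\ell\le1$, let $I_\ell=[-\ell_1,\ell-\ell_1]$ be the interval of length $\ell$ on which $e^{2\tau}$ has mean one. It contains $0$, and Jensen's inequality gives $\ell_1\ge\ell/2$. Define
$$
\bar v(s)=\frac1\ell\int_{I_\ell}v(s-\tau)\,d\tau,\qquad D_s(u)=\frac1\ell\int_{I_\ell}M_{s,s-\tau}(u)\,d\tau\ge0 .
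$$
With this choice, the contribution of $z^*$ is the derivative of a small function.

**Lemma 2.2.** *Suppose that $\|v(s)\|\le C\omega_s$. Then $\|\bar v\|\le C\omega_s$ and $\|\bar v'\|\le C\omega_s/\ell$. There is a real function $\chi$ with $|\chi|\le C\ell^2\omega_s$ and $|\chi'|+|\chi''|\le C\omega_s$ such that, uniformly in $u\in\mathcal H$,*
$$
D_s(u)=\langle G_s(u),u-\bar v(s)\rangle+\chi'(s)+O\bigl(\omega_s(\|u\|+\omega_s)\bigr).\tag{9}
$$

*Proof.* The bounds on $\bar v$ follow from (5). The kernel $k_\ell(\tau)=\ell^{-1}(e^{2\tau}-1)\mathbf 1_{I_\ell}(\tau)$ has integral zero. Its supremum norm and total variation are bounded uniformly in $\ell$. Its primitive $\mathcal K_\ell(\tau)=\int_{-\infty}^\tau k_\ell$ is therefore supported in $I_\ell$ and is $O(\ell)$. Hence the convolution $\chi=-b\,\mathcal K_\ell*\langle z^*,v\rangle$ satisfies the stated bounds.

Now average (8). The term in $\langle z^*,u\rangle$ vanishes, and the term in $\langle z^*,v\rangle$ equals $\chi'$. The terms in $\langle v,u-v\rangle$ give the remainder. ∎

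We apply this identity on unit time intervals to solutions that start on the path.

**Lemma 2.3.** *Suppose that $\|v(s)\|\le C\omega_s$. For a large integer $j$, let $U^j$ solve (4) with $U^j(j)=(v(j),\frac dav(j))$. Then*
$$
\max_{[j,j+1]}\|U^j\|\le C\omega_j^{3/4}.
$$
*If $\Psi(x,y)=\langle Kx,y\rangle$, where $K$ is bounded and has closed range, then $3/4$ can be replaced by $5/6$.*

*Proof.* Write $U=U^j$ and $\omega=\omega_j$. For $S\in[j,j+1]$, put
$$
\mathcal E(S)=\max_{[j,S]}\|U\|^2+\int_j^SD_s(u(s))\,ds,\qquad
\mathcal I(S)=\int_j^{S-\ell}\|u(s+\ell)-u(s)\|\,ds,
$$
with $\mathcal I(S)=0$ if $S<j+\ell$. Equations (4) and (9) give
$$
\tfrac12(\|U\|^2)'+D_s(u)\le\langle u',\bar v\rangle+\chi'+C(\|U\|^2+\omega^2).
$$
By Fubini's theorem,
$$
\int_j^S\langle u',\bar v\rangle\,ds=\frac1\ell\int_{\mathbb R}\Bigl\langle\int_{(\tau+I_\ell)\cap[j,S]}u'(s)\,ds,\ v(\tau)\Bigr\rangle d\tau .
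$$
The values of $\tau$ for which $\tau+I_\ell$ contains $j$ or $S$ form a set of measure at most $2\ell$. They contribute at most $C\omega\sqrt{\mathcal E(S)}$, and the other values contribute at most $C\omega\mathcal I(S)/\ell$. Both bounds are nondecreasing in $S$. Integration and Young's inequality therefore yield
$$
\mathcal E(S)\le C\Bigl(\omega^2+\ell^2\omega+\frac\omega\ell\,\mathcal I(S)+\int_j^S\mathcal E\Bigr).\tag{10}
$$
Since $\mathcal I\le2\sqrt{\mathcal E}$, the inequalities of Young and Gronwall give $\mathcal E(j+1)\le C(\ell^2\omega+\omega^2/\ell^2)$. The choice $\ell=\omega^{1/4}$ proves the first assertion.

For bilinear coupling, take $\ell=\omega^{1/3}$. We improve the bound on $\mathcal I$ in three steps.

*Step 1: a velocity bound.* The initial condition gives $u'(j)=0$. Differentiating (4), we find, almost everywhere,
$$
u''+\lambda_s\bigl(F(z^*+u)\bigr)'+(r-2)u'=2bz^*+O(\|U\|).
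$$
Take the inner product with $u'$. Monotonicity and $r>2$ give $\frac12(\|u'\|^2)'\le2b\langle z^*,u'\rangle+C\|U\|^2$. Integrating and using the first assertion, we obtain
$$
\|u'\|^2\le C\omega^{3/4}\le C\ell^2\quad\text{on }[j,j+1].\tag{11}
$$

*Step 2: a three-point inequality.* We need the following variant of angle-boundedness [14]. For $z_1,z_2,z_3$ near $z^*$, with $z_{ik}=z_i-z_k$ and $F_{ik}=F(z_i)-F(z_k)$,
$$
\langle F_{12},z_{31}\rangle\le C\bigl(\langle F_{32},z_{32}\rangle+\|F_{12}\|^2+\|F_{32}\|^2\bigr).\tag{12}
$$
To prove it, write $F=\nabla\Phi+J$, where $\Phi(x,y)=f(x)+g(y)$ and $J(x,y)=(K^*y,-Kx)$. Put
$$
g_{ik}=\nabla\Phi(z_i)-\nabla\Phi(z_k),\qquad \mathcal B_{ik}=\Phi(z_i)-\Phi(z_k)-\langle\nabla\Phi(z_k),z_{ik}\rangle .
$$
Let $L>0$ be a Lipschitz constant of $\nabla\Phi$ near $z^*$. The descent inequality for the convex function $\Phi-\langle\nabla\Phi(z_k),\cdot\rangle$ gives $\|g_{ik}\|^2\le2L\mathcal B_{ik}$ on a smaller ball. Hence
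$$
\langle g_{12},z_{31}\rangle=\mathcal B_{32}-\mathcal B_{31}-\mathcal B_{12}\le\mathcal B_{32}-\frac{\|g_{12}\|^2}{2L}.
$$
Since $J$ is skew and has closed range,
$$
\begin{aligned}
\langle Jz_{12},z_{31}\rangle=\langle Jz_{12},z_{32}\rangle&\le C\|Jz_{12}\|\|Jz_{32}\|=C\|F_{12}-g_{12}\|\|F_{32}-g_{32}\|\\
&\le\frac{\|g_{12}\|^2}{2L}+C\bigl(\|F_{12}\|^2+\|F_{32}\|^2+\mathcal B_{32}\bigr).
\end{aligned}
$$
Adding these estimates and using $\mathcal B_{32}\le\langle F_{32},z_{32}\rangle$ proves (12).

*Step 3: the increments.* For $j\le s\le\tau\le s+\ell/2\le S$, take
$$
z_1=z^*+u(\tau),\qquad z_2=z^*+v(\tau),\qquad z_3=z^*+u(s).
$$
These points are near $z^*$ when $j$ is large. By (4),
$$
\lambda_\tau F_{12}=-u'(\tau)+O(\|U(\tau)\|+\omega),\qquad
\lambda_\tau F_{32}=e^{2(\tau-s)}G_s(u(s))+O(\ell).
$$
Both quantities are $O(\ell)$ by (11). Since $\lambda_\tau^{-1}\le C\omega$, inequality (12) gives
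$$
\frac d{d\tau}\|u(\tau)-u(s)\|^2\le C\bigl(M_{s,\tau}(u(s))+\mathcal E(S)+\ell^2\omega\bigr).
$$
As $[s,s+\ell/2]\subset s-I_\ell$, it follows that
$$
\|u(s+\ell/2)-u(s)\|^2\le C\ell\bigl(D_s(u(s))+\mathcal E(S)+\ell^2\omega\bigr).
$$
Splitting each increment in $\mathcal I$ into two halves and using the Cauchy–Schwarz inequality, we get $\mathcal I(S)^2\le C\ell(\mathcal E(S)+\ell^2\omega)$. Substitution in (10) now gives
$$
\mathcal E(j+1)\le C(\ell^2\omega+\omega^2/\ell)\le C\omega^{5/3}. \qquad ∎
$$

The contraction estimate (6) transfers these local bounds to every trajectory.

**Theorem 2.4.** *Let $\omega$ be a rate function with $\|\zeta(t)-z^*\|=O(\omega(t))$. Then every solution of (2) satisfies*
$$
\|z(t)-z^*\|=O\bigl(\omega(t)^{3/4}\bigr).
$$
*The exponent improves to $5/6$ for bilinear coupling with closed range, and to $1$ if $F$ is affine.*

*Proof.* Let $\eta\in\{3/4,5/6\}$ be the exponent in Lemma 2.3. Applying (6) with $\tilde U=U^j$ gives
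$$
\|U(s)\|\le e^{-\mu(s-j)}\|U(j)\|+C\omega_j^\eta,\qquad j\le s\le j+1 .
$$
Iterating and using (5) with $p_0<\mu$ proves the first two assertions.

If $F$ is affine, take $\ell=1$. Then $G_s(\bar v(s))=-b\int_{I_1}e^{2\tau}v(s-\tau)\,d\tau$. So $(\bar v,0)$ has defect $O(\omega_s)$, and (6) applies. ∎

For the converse, we average (8) in its other time variable. The next lemma allows a general averaging measure, so that it also applies to the algorithm.

**Lemma 2.5.** *Fix $s$, and put $\omega=\omega_s$ and $\ell=\omega^{1/3}$. Let $\pi$ be a probability measure on $[s-C\ell,s+C\ell]$ with $\int e^{2(\tau-s)}d\pi(\tau)=1$. Suppose that points $u_\tau$ satisfy*
$$
\|u_\tau\|\le C\omega,\qquad \Bigl\|\int G_\tau(u_\tau)\,d\pi\Bigr\|\le\frac{C\omega}\ell,\qquad \int\langle G_\tau(u_\tau),u_\tau\rangle\,d\pi\le\frac{C\omega^2}\ell.\tag{13}
$$
*Then $\|v(s)\|=O(\omega^{2/3})$.*

*Proof.* Integrate $M_{\tau,s}(u_\tau)\ge0$ against $\pi$. The term in $\langle z^*,v(s)\rangle$ vanishes, which leaves
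$$
b\|v(s)\|^2\le C\Bigl(\frac{\omega^2}\ell+\frac\omega\ell\|v(s)\|+\ell\omega\Bigr).
$$
Thus $\|v(s)\|^2\le C(\omega^2/\ell^2+\ell\omega)\le C\omega^{4/3}$. ∎

**Theorem 2.6.** *Let $\omega$ be a rate function, and suppose that some solution of (2) satisfies $\|z(t)-z^*\|=O(\omega(t))$. Then*
$$
\|\zeta(t)-z^*\|=O\bigl(\omega(t)^{2/3}\bigr).
$$
*The exponent improves to $1$ if $F$ is affine.*

*Proof.* Since $w'+aw=du$ and $p_0<a$, we have $w=O(\omega_s)$. Therefore $G_\tau(u(\tau))=-u'(\tau)+O(\omega_\tau)$. Integrating $u'$ and $\langle u',u\rangle$ shows that (13) holds for the uniform measure on $s+I_\ell$. Lemma 2.5 gives the first assertion.

If $F$ is affine, put $\tilde v=\int_{I_1}e^{2\tau}u(s+\tau)\,d\tau=O(\omega_s)$. Then
$$
G_s(\tilde v)=\int_{I_1}G_{s+\tau}(u(s+\tau))\,d\tau=O(\omega_s),
$$
and (7) gives $v(s)=O(\omega_s)$. ∎

These theorems also quantify the $o(t^{-2})$ gap estimate of [1].

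**Corollary 2.7.** *A trajectory of (2) has positive order if and only if the Tikhonov path does. Under the hypothesis of Theorem 2.4,*
$$
\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t))=O\bigl(t^{-2}\omega(t)^{3/4}\bigr).
$$

*Proof.* For the first claim, use both theorems with $\omega(t)=\min\{1,t^{-p}\}$ and small $p>0$. For the second, the gap is at most $\langle F(z),z-z^*\rangle$, so (3) and Theorem 2.4 apply. ∎

**Remark 1.** As observed in [1], the case $c=ar$, $q\equiv0$ is a time rescaling of the flow $dz/d\tau+F(z)+\frac r{2\tau}z=0$ of [8, 9]. Choosing $a\ge r$ gives $\mu_*=r>2$, so our estimates and examples apply to that flow too.

For general parameters, some restriction on $p_0$ is necessary. If $d>0$, a coordinate that does not enter $\mathcal L$ vanishes on the path but can equal $t^{-\mu_*}$ on a trajectory.

## 3 The Inexact Primal–Dual Algorithm

Fix a stepsize $h>0$ and a tolerance $0<\sigma<(r-2)/2$, and let $\Delta$ denote the backward difference. The iterates of [1, Algorithm 1] satisfy
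$$
\begin{gathered}
\Delta z_k=-\theta h^2kF(z_k)-\frac{rz_k-q_k}k+\xi_k,\qquad \|\xi_k\|\le\frac\sigma k\|\Delta z_k\|,\\
\Delta q_k=-\frac{aq_k-dz_{k-1}}k .
\end{gathered}\tag{14}
$$
Put $s_k=\log(hk)$, $U_k=(u_k,w_k)=(z_k-z^*,\,q_k-\frac daz^*)$ and $\mathsf G_k=G_{s_k}(u_k)$. Then
$$
k\Delta U_k+AU_k+(\mathsf G_k,0)=(k\xi_k,-d\Delta u_k).\tag{15}
$$
The right side has norm at most $C_0\|\Delta U_k\|$, where $C_0$ is independent of $\mathcal L$. By [1, Corollary 3], $\mathsf G_k\to0$.

The following lemma replaces (6).

**Lemma 3.1.** *Given sequences $\tilde U_k$ and $\tilde{\mathsf G}_k$, put $W_k=U_k-\tilde U_k$ and*
$$
\varepsilon_k=\|k\Delta\tilde U_k+A\tilde U_k+(\tilde{\mathsf G}_k,0)\|+C_0\|\Delta\tilde U_k\|.
$$
*There is $k_0$, independent of these sequences, such that for $k\ge k_0$,*
$$
\frac k2\Delta\|W_k\|^2+\mu\|W_k\|^2\le-\langle\mathsf G_k-\tilde{\mathsf G}_k,u_k-\tilde u_k\rangle+\varepsilon_k\|W_k\|.\tag{16}
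$$
*If $\tilde{\mathsf G}_k=G_{s_k}(\tilde u_k)$, then, with $C_1$ depending only on $\mu$,*
$$
\|W_n\|\le O(n^{-\mu})+C_1n^{-\mu}\sum_{k=k_0}^nk^{\mu-1}\varepsilon_k.\tag{17}
$$

*Proof.* Take the inner product of (15) with $W_k$, and use $2\langle\Delta W_k,W_k\rangle=\Delta\|W_k\|^2+\|\Delta W_k\|^2$. The error not included in $\varepsilon_k$ is at most
$$
C_0\|\Delta W_k\|\|W_k\|\le\frac k2\|\Delta W_k\|^2+\frac{C_0^2}{2k}\|W_k\|^2 .
$$
Since $\mu'>\mu$, this proves (16) for large $k$.

If $\tilde{\mathsf G}_k=G_{s_k}(\tilde u_k)$, monotonicity removes the inner product in (16). Solving the resulting quadratic inequality gives
$$
\|W_k\|\le(1+2\mu/k)^{-1/2}\|W_{k-1}\|+2\varepsilon_k/k .
$$
Iteration yields (17). ∎

Both general comparison estimates survive discretization and inexactness.

**Theorem 3.2.** *Let $\omega$ be a rate function, and let $(z_k)$ satisfy (14).*

*(i) If $\|\zeta(t)-z^*\|=O(\omega(t))$, then $\|z_k-z^*\|=O(\omega(k)^{3/4})$.*

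*(ii) If $\|z_k-z^*\|=O(\omega(k))$, then $\|\zeta(t)-z^*\|=O(\omega(t)^{2/3})$.*

*Proof.* By (5), $\omega_{s_k}$ and $\omega(k)$ are comparable.

(i) Fix a large $n$ and put $\ell=\omega(n)^{1/4}$. Apply (16) with $\tilde U_k=(\bar v(s_k),0)$ and $\tilde{\mathsf G}_k=0$. Lemma 2.2 gives $\varepsilon_k\le C\omega(k)/\ell$ and
$$
-\langle\mathsf G_k,u_k-\bar v(s_k)\rangle\le\chi'(s_k)+C\omega(k)\bigl(\|W_k\|+\omega(k)\bigr).
$$
Taylor's formula gives $\chi'(s_k)=k\Delta\chi(s_k)+O(\omega(k)/k)$, and $\omega(k)/k\le C\omega(k)^{3/2}$ by (5).

Choose $\nu\in(p_0,\mu)$ and set $\mathcal V_k=\frac12\|W_k\|^2-\chi(s_k)$. By Young's inequality, for $k_0\le k\le n$,
$$
k\Delta\mathcal V_k+2\nu\mathcal V_k\le C\Bigl(\frac{\omega(k)^2}{\ell^2}+\ell^2\omega(k)+\omega(k)^{3/2}\Bigr)\le C\Bigl(\frac nk\Bigr)^{2p_0}\omega(n)^{3/2}.
$$
The initial value $\mathcal V_{k_0-1}$ is bounded independently of $\ell$. Iteration therefore gives
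$$
\mathcal V_n\le Cn^{-2\nu}+C\omega(n)^{3/2}\sum_{k\le n}\frac1k\Bigl(\frac kn\Bigr)^{2(\nu-p_0)}\le C\omega(n)^{3/2}.
$$
The bounds on $\chi(s_n)$ and $\bar v(s_n)$ now prove (i).

(ii) The recursion $(1+a/k)w_k=w_{k-1}+du_{k-1}/k$ and $p_0<a$ give $w_k=O(\omega(k))$. Hence $\mathsf G_k=-k\Delta u_k+O(\omega(k))$.

Fix a large $s$, put $\ell=\omega_s^{1/3}$, and give the time $s_k$ the mass
$$
\pi_k=\frac{\bigl|[k-1,k]\cap[T,(1+\ell)T]\bigr|}{\ell T}.
$$
The sum $\sum_k\pi_kk^2$ is continuous in $T>0$ and lies between $T^2$ and $((1+\ell)T+1)^2$. We can therefore choose $T\asymp e^s$ with $\sum_k\pi_ke^{2(s_k-s)}=1$. By (5), $\ell T\ge1$ for large $s$, so $|s_k-s|\le C\ell$ whenever $\pi_k>0$.

The sequence $(k\pi_k)$ has total variation $O(1/\ell)$. Summation by parts and $\langle\Delta u_k,u_k\rangle\ge\frac12\Delta\|u_k\|^2$ then give (13). Lemma 2.5 proves (ii). ∎

## 4 Sharpness Examples

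We prescribe $F$ on a thin region leading to $z^*$ and then extend it to the whole space. The extension combines smooth convex interpolation, as in Taylor et al. [15], with partial conjugation of saddle functions [16].

**Lemma 4.1.** *Let $(x_i,y_i)$, $F_i=(F_i^x,F_i^y)$ and $L_i\in\mathbb R$ be a bounded, possibly infinite, family of finite-dimensional data. Suppose that, for some $\nu>0$ and all $i,j$,*
$$
Q_{ij}:=L_j-L_i-\langle F_i^x,x_j-x_i\rangle+\langle F_j^y,y_j-y_i\rangle\ge\frac\nu2\|F_i-F_j\|^2.\tag{18}
$$
*Then there is a convex–concave $\mathcal L$ with Lipschitz gradient such that $F(x_i,y_i)=F_i$ for all $i$.*

*Proof.* Put $(\hat x_i,\hat y_i)=(x_i,y_i)-\nu F_i$ and $\Gamma_i=L_i+\langle F_i^y,y_i\rangle-\frac\nu2\|F_i\|^2$. Expansion gives
$$
\Gamma_j-\Gamma_i-\langle F_i^x,\hat x_j-\hat x_i\rangle-\langle\hat y_i,F_j^y-F_i^y\rangle=Q_{ij}-\frac\nu2\|F_i-F_j\|^2\ge0 .
$$
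So the finite convex function
$$
\Gamma(\xi,\eta)=\sup_i\bigl\{\Gamma_i+\langle F_i^x,\xi-\hat x_i\rangle+\langle\hat y_i,\eta-F_i^y\rangle\bigr\}
$$
has the subgradient $(F_i^x,\hat y_i)$ at $(\hat x_i,F_i^y)$. Define
$$
\mathcal L(x,y)=\min_{\xi,\eta}\Bigl\{\Gamma(\xi,\eta)+\frac{\|x-\xi\|^2}{2\nu}+\frac\nu2\|\eta\|^2-\langle\eta,y\rangle\Bigr\}.
$$
This function is convex in $x$ and concave in $y$. After adding $\|y\|^2/(2\nu)$, it is a Moreau envelope of $(\xi,\eta)\mapsto\Gamma(\xi,\eta/\nu)$. Hence its gradient is Lipschitz, and $F(x,y)=((x-\xi)/\nu,\eta)$ at the minimizer. At $(x_i,y_i)$, the minimizer is $(\hat x_i,F_i^y)$. ∎

The next proposition turns a time-dependent saddle function into a fixed one. An extra primal coordinate serves as a clock.

Let $V=(X,Y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $0<\rho<\beta\le2$. Define the tubes
$$
\mathcal T_R=\{(s,V):s\ge0,\ \|V\|\le Re^{-\rho s}\}.
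$$
Let $\kappa(s)\ge e^{-\beta s}$ be continuous, with $H(s):=\int_s^\infty\kappa=O(e^{-\beta s})$. Below, $\nabla$ acts on $V$, and the subscript $s$ on $\varphi$ denotes a partial derivative.

**Proposition 4.2.** *Let $\varphi(s,V)$ be $C^2$, with $\nabla_X^2\varphi\succeq\mathrm{Id}$ and $\nabla_Y^2\varphi\preceq-\mathrm{Id}$. Put $B=(\nabla_X\varphi,-\nabla_Y\varphi)$. Suppose that, on every tube,*
$$
\begin{aligned}
|\varphi|+|\varphi_s|+e^{-\rho s}\|\nabla\varphi\|&=O(e^{-\beta s}),\\
|\varphi_{ss}|+\|\nabla_Y\varphi\|^2+\|\nabla_Y\varphi_s\|^2&=O(\kappa(s)),\\
\|\nabla\varphi_s\|+e^{-s}\|\nabla^2\varphi\|&=O(1).
\end{aligned}\tag{19}
$$
*For every $R>0$, there are $N>0$ and a convex–concave $\mathcal L$ on $\mathbb R^{1+n_1}\times\mathbb R^{n_2}$, with Lipschitz gradient and $z^*=(1,0)$, such that on $\mathcal T_R$,*
$$
G_s(Z(s,V))=(0,bB(s,V)),\qquad Z(s,V):=\bigl(\varphi-\tfrac12\varphi_s-NH(s),\,V\bigr).\tag{20}
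$$
*For this problem, $\|v(s)\|$ and $\|u(s)\|$ are eventually at least $C^{-1}e^{-\beta s}$, for every trajectory. Likewise, $\|u_k\|\ge C^{-1}e^{-\beta s_k}$ eventually, for every run of (14).*

*Proof.* Use $\epsilon=e^{-2s}$ as a variable, and set
$$
\Lambda(\epsilon,V)=\epsilon\varphi(s,V)-N\int_0^\epsilon H(-\tfrac12\log\tau)\,d\tau .
$$
Then $\Lambda_\epsilon=\varphi-\frac12\varphi_s-NH$ and
$$
\Lambda_{\epsilon\epsilon}=-\frac{N\kappa+\varphi_s-\frac12\varphi_{ss}}{2\epsilon},\qquad \nabla_Y\Lambda_\epsilon=O(\sqrt\kappa).\tag{21}
$$
To each point of $\mathcal T_R$, assign the position $(1+\Lambda_\epsilon,V)$, the operator value $\epsilon(-1,B)$ and the function value $\Lambda-\epsilon\Lambda_\epsilon$. These data are bounded. For two such points, with superscripts indicating evaluation,
$$
Q_{ij}=\Lambda^j-\Lambda^i-\Lambda_\epsilon^j(\epsilon_j-\epsilon_i)-\langle\nabla_X\Lambda^i,X_j-X_i\rangle-\langle\nabla_Y\Lambda^j,Y_j-Y_i\rangle .
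$$
We verify (18) for large $N$. Put $\bar\epsilon=\max\{\epsilon_i,\epsilon_j\}$.

Suppose first that the two values of $s$ differ by at most $1$. All segments used below then lie in one larger tube. By (19), (21) and $\kappa\ge\epsilon$, the Hessian of $\Lambda$ in $(\epsilon,Y)$ is at most $-\operatorname{diag}(1,\frac\epsilon2\mathrm{Id})$ there, once $N$ is large.

Add and subtract $\Lambda(\epsilon_i,X_j,Y_i)$ in $Q_{ij}$. This splits $Q_{ij}$ into a convexity remainder in $X$ and a concavity remainder in $(\epsilon,Y)$. Consequently,
$$
Q_{ij}\ge C^{-1}\bigl(|\epsilon_i-\epsilon_j|^2+\bar\epsilon\|V_i-V_j\|^2\bigr).
$$
Also $\partial_\epsilon(\epsilon B)=O(1)$ and $\nabla(\epsilon B)=O(\sqrt\epsilon)$ by (19). This proves (18) for such pairs.

Suppose next that the two values of $s$ differ by more than $1$. Then $|\epsilon_i-\epsilon_j|\ge(1-e^{-2})\bar\epsilon$. The integral in $\Lambda$ has second derivative $\kappa/(2\epsilon)\ge\frac12\bar\epsilon^{\beta/2-1}$ on $(0,\bar\epsilon]$. It therefore contributes at least $C^{-1}N\bar\epsilon^{1+\beta/2}$ to $Q_{ij}$. By the first line of (19), all other terms are $O(\bar\epsilon^{1+\beta/2})$, uniformly in $N$. Since $\|F_i-F_j\|^2=O(\bar\epsilon^2)$ and $\beta\le2$, (18) again holds for large $N$.

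Apply Lemma 4.1 and multiply the resulting function by $\gamma$. Then
$$
\lambda_sF\bigl((1,0)+Z(s,V)\bigr)=b\,(-1,B(s,V)).
$$
As $s\to\infty$, both $Z(s,0)$ and $B(s,0)$ tend to zero. So $(1,0)\in\mathcal S$, and monotonicity shows that every point of $\mathcal S$ has first coordinate at least $1$. Hence $z^*=(1,0)$, and (20) follows.

Finally, for large $N$, the point $u^\circ=Z(s+1,0)$ has the form $-\delta z^*$ with $\delta\ge C^{-1}e^{-\beta s}$. By (20), $G_s(u^\circ)=b(1-e^{-2})z^*+o(1)$. If $G_s(u)=o(1)$, the inequality $\langle G_s(u^\circ)-G_s(u),u^\circ-u\rangle\ge0$ gives $\|u\|\ge(1-o(1))\delta$. This applies to the path by (4), to trajectories by (3), and to the iterates because $\mathsf G_k\to0$. ∎

When $n_2=0$, the proposition produces a convex function $f$. We regard it as an instance of (1) with $\Psi=0$ and $g(y)=y^2/2$ on $\mathbb R$, appending a zero coordinate to $Z$.

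We can now state the classification.

**Theorem 4.3.** *Let $p,m\in(0,2]$ be smaller than $\mu_*$.*

*(i) A problem with a path of order $p$ and a trajectory of order $m$ exists if and only if*
$$
\tfrac34p\le m\le\tfrac32p .
$$
*The same equivalence holds for the iterates (14), for any fixed $h$ and $\sigma$.*

*(ii) Among finite-dimensional problems with bilinear coupling, a path of order $p$ and a trajectory of order $m$ occur together if and only if*
$$
\tfrac56p\le m\le\tfrac32p .
$$

*The examples have Lipschitz gradients and at most four variables. In each, every trajectory satisfies $\|z(t)-z^*\|=\Theta(t^{-m})$. In (i), every run of (14) also satisfies $\|z_k-z^*\|=\Theta(k^{-m})$.*

*Proof.* Necessity follows from Theorems 2.4, 2.6 and 3.2, applied to powers slightly below the given orders. Sufficiency follows from the three examples below. Fix $\mu\in(\max\{p,m\},\mu_*)$. In each example, choose $R$ so that $\mathcal T_R$ contains the curves used.

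**Example 1: A resonant saddle problem, for $\frac34p\le m<p$.**

Identify $V=(X,Y)\in\mathbb R\times\mathbb R$ with $X+iY$. For a constant $\Omega_0>0$, put
$$
\Omega=\Omega_0e^{(p-m)s},\qquad \vartheta=\frac\Omega{p-m},\qquad E=e^{-ms+i\vartheta},\qquad c_0=r+b-m .
$$
Thus $E'=(i\Omega-m)E$ and $|E|/\Omega=O(e^{-ps})$. Take $\beta=p$, $\rho=m$, $\kappa=e^{-ps}$ and
$$
\varphi=\frac{X^2-Y^2}2+\frac1b\bigl(\Omega XY-c_0X\operatorname{Re}E+c_0Y\operatorname{Im}E\bigr).
$$
Then $bB=(b-i\Omega)V-c_0E$, so the forcing rotates at the frequency of the coupling. On every tube,
$$
\varphi,\varphi_s=O(\Omega e^{-2ms}),\qquad \varphi_{ss}=O(\Omega^2e^{-2ms}),
$$
$$
\nabla\varphi,\nabla\varphi_s=O(\Omega e^{-ms}),\qquad\nabla^2\varphi=O(\Omega).
$$
The condition $m\ge\frac34p$ says exactly that $\Omega^2e^{-2ms}=O(e^{-ps})$. Hence (19) holds.

The point $V_0=c_0E/(2b-i\Omega)=O(e^{-ps})$ satisfies $B(s,V_0)=-V_0$. Applying (7) to $Z(s,V_0)$ gives $v(s)=O(e^{-ps})$. With the lower bound in Proposition 4.2, we get $\|v(s)\|=\Theta(e^{-ps})$.

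On the other hand, the curve $V_1=E$ satisfies $V_1'+rV_1+bB(s,V_1)=0$. The first coordinate of $Z(s,V_1(s))$ and its derivative are $O(e^{-ps})$, by the bounds above. Therefore
$$
\tilde U=\Bigl(Z(s,V_1),\ \bigl(0,\tfrac{d}{i\Omega}E\bigr)\Bigr)\tag{22}
$$
has defect $O(e^{-ps})$. By (6), every trajectory satisfies $\|u(s)\|=e^{-ms}+O(e^{-ps})$.

For the algorithm, apply (17) to $\tilde U_k=\tilde U(s_k)$, starting from an index where $s_{k-1}\ge0$. Since $2(p-m)\le1$, we have $\Omega(s_k)^2/k\le h\Omega_0^2$ and $\Omega(s_k)/k\to0$. The first coordinate contributes $O(e^{-ps_k})$ to $\varepsilon_k$. Taylor's formula for the others gives
$$
\varepsilon_k\le\bigl(h\Omega_0^2+o(1)\bigr)e^{-ms_k}.
$$
Thus $\limsup_n e^{ms_n}\|W_n\|\le C_1h\Omega_0^2/(\mu-m)$. Choosing $\Omega_0$ so that this is less than $1/2$ gives $\|u_k\|=\Theta(k^{-m})$.

**Example 2: A rotating convex valley, for $\frac56p\le m<p$.**

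Keep $\Omega,\vartheta,E,c_0,\beta,\rho,\kappa$ as above. Now let $V=X\in\mathbb R^2\cong\mathbb C$ and $n_2=0$, so the resulting problem has $\Psi=0$. With $\mathbf n=ie^{i\vartheta}$ and $\delta=e^{-ms}/\Omega$, define
$$
\varphi=\frac{|V|^2}2+\frac{\Omega^2}{2b}\bigl(\langle V,\mathbf n\rangle-(c_0+1)\delta\bigr)^2 .
$$
On every tube, for $j=0,1,2$,
$$
\partial_s^j\varphi=O(\Omega^{2+j}e^{-2ms}),\qquad\nabla\partial_s^j\varphi=O(\Omega^{2+j}e^{-ms}),\qquad\nabla^2\varphi=O(\Omega^2).
$$
The condition $m\ge\frac56p$ says exactly that $\Omega^4e^{-2ms}=O(e^{-ps})$. It also gives $\Omega^3e^{-ms}=O(1)$ and $\Omega^2=O(e^s)$. Hence (19) holds.

The solution of $B(s,V_0)=-V_0$ is
$$
V_0=\frac{\Omega^2(c_0+1)\delta}{2b+\Omega^2}\,\mathbf n=O(e^{-ps}).
$$
As in Example 1, $\|v(s)\|=\Theta(e^{-ps})$.

For $V_1=E(1+ic_0/\Omega)$, direct calculation gives
$$
bB(s,V_1)=bV_1-i\Omega E,\qquad V_1'=(i\Omega-m-c_0)E+O(\delta).
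$$
So $V_1'+rV_1+bB(s,V_1)=O(e^{-ps})$. The first coordinate of $Z(s,V_1(s))$ and its derivative are $O(e^{-ps}+\Omega^4e^{-2ms})=O(e^{-ps})$. Therefore (22) again has defect $O(e^{-ps})$, and every trajectory satisfies $\|u(s)\|=e^{-ms}+O(e^{-ps})$.

**Example 3: A convex problem with short pulses, for $p\le m\le\frac32p$.**

First let $p<m$. Choose a smooth function $\psi\ge0$ with compact support in $(0,1)$ and maximum $1$. Put
$$
P(s)=\sum_{j\ge0}e^{-pj}\,\psi\bigl(e^{(m-p)j}(s-j)\bigr).
$$
Take $V=X\in\mathbb R$, $n_2=0$, $\beta=m$, $\rho=p$ and
$$
\varphi=\tfrac12X^2-P(s)X,\qquad\kappa=e^{-ms}+e^{-ps}|P''(s)| .
$$
Then $P'=O(e^{(m-2p)s})$ and
$$
\int_j^{j+1}P=O(e^{-mj}),\qquad\int_j^{j+1}e^{-ps}|P''|\,ds=O(e^{(m-3p)j}).
$$
The condition $m\le\frac32p$ says exactly that $m-3p\le-m$. Hence $H=O(e^{-ms})$, and (19) holds.

Since $B(s,P/2)=-P/2$, estimate (7) gives $\|v(s)\|=\frac12P(s)+O(e^{-ms})$. The path therefore has order $p$.

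The curve $\tilde U=(Z(s,0),0)$ has defect $O(\kappa+H+P)$, whose integral over $[j,j+1]$ is $O(e^{-mj})$. By (6) and the lower bound in Proposition 4.2, every trajectory satisfies $\|u(s)\|=\Theta(e^{-ms})$.

For the sequence $\tilde U(s_k)$, we have
$$
\varepsilon_k\le C\bigl(k|\Delta H(s_k)|+H(s_k)+P(s_k)\bigr).
$$
Because $m-p<1$, the $j$th pulse contains $O(e^{(1-m+p)j})$ grid points. The increments of the monotone function $H$ telescope. Therefore $\sum_{j\le s_k<j+1}\varepsilon_k/k=O(e^{-mj})$. Estimate (17) and Proposition 4.2 give $\|u_k\|=\Theta(k^{-m})$.

If $p=m$, the same argument applies with $P=0$ and $\rho=m/2$. All three errors then have exact order $m$.

Examples 1 and 3 prove sufficiency in (i), and Examples 2 and 3 prove it in (ii). ∎

**Remark 2.** The exponent $5/6$ has been proved here only for the continuous system. We have not determined the sharp exponent of the algorithm under bilinear coupling. We also leave open whether smoothness beyond a Lipschitz gradient narrows the ranges in Theorem 4.3.
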